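\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\def\C{\mathbb C}
\def\R{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nn}{\mathsf n}
\newcommand{\dd}{\mathsf d}
\newcommand{\ww}{\mathsf w}
\numberwithin{equation}{section}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Pn}[Tm]{Proposition}
\theoremstyle{definition}
\newtheorem{Dn}[Tm]{Definition}
\title[Sharp degree bounds in ``wrong'' side interpolation]
{``Wrong'' side interpolation by positive real rational functions:
sharp degree bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alpay and Lewkowicz showed that any scalar data at $m$ nodes in the open
left half plane, closed under conjugation, can be interpolated by a positive
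real rational function of degree at most $m$. We show that degree $m-1$
suffices if and only if the Pick matrix is not positive definite. For
$p\times p$ values, if the Pick matrix has $\nu_+$ positive and $\nu_-$
negative eigenvalues, the least McMillan degree lies between $\nu_+$ and
$mp-\lceil\nu_-/m\rceil$. Both bounds are attained for every such set of
nodes and every non-singular inertia. If some nodes lie in the closed right
half plane, and the data there satisfy the classical necessary conditions
strictly, the sharp bound is $(m-1)p$. In the scalar case with all nodes on
the left, we also parametrize by $m+1$ real numbers all positive real
interpolants of degree at most $m$, with the exception of at most one odd
function.
\end{abstract}
\maketitle

\section{Introduction}

\noindent{\bf Problem Formulation}
\medskip

Let $\C_l$ and $\C_r$ be the open left and right half planes. A real rational
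$p\times p$ function $F$ is {\em positive real} if it is analytic in $\C_r$
and $F(s)+F(s)^*\geq0$ there. Its {\em degree} is the McMillan degree, poles
at infinity included. Take distinct nodes $x_1,\ldots,x_m\in\C$ and values
$Y_1,\ldots,Y_m\in\C^{p\times p}$. The set of pairs $(x_j,Y_j)$ is always
assumed to be closed under complex conjugation. We ask for the least degree
$\delta$ of a positive real function, analytic at the nodes, with
\begin{equation}\label{eq:interp}
F(x_j)=Y_j,\qquad j=1,\ldots,m.
\end{equation}
What is known depends on where the nodes lie.
\medskip

\noindent
For nodes in $\C_r$, the problem is solvable exactly when the Pick matrix
\begin{equation}\label{eq:Pick}
P=\left(\frac{Y_j^*+Y_k}{x_j^*+x_k}\right)_{j,k=1}^m
\end{equation}
is positive semi-definite, and if $P>0$ there are solutions of degree at
most $(m-1)p$; see \cite{BGR}, \cite{YS} for the classical theory. The scalar
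solutions of degree at most $m-1$ are parametrized in \cite{BGL},
\cite{Ge}. In the related covariance extension problem, the least degree
takes several different values on open sets of data \cite{BL}.
\medskip

\noindent
For nodes on $i\R$ one must have $Y_j+Y_j^*\geq0$. Such problems are treated
in \cite[Chapter 21]{BGR} and \cite{ZL}.
\medskip

\noindent
Nodes in $\C_l$ can be reflected into $\C_r$ if one looks only for odd
(lossless) functions, see \cite{YS}, \cite{AA89} and the recent \cite{HMVW}.
This again requires a positive semi-definite Pick matrix. Alpay and Lewkowicz
\cite{AL} showed that, when oddness is dropped, there is no condition at all:
for $p=1$ and nodes in $\C_l$ one always has $\delta\leq m$. They also
parametrized a part of the solutions of degree at most $m$ by a subset of
$\R^{2m+3}$. We know of no later improvement of their bound.
\medskip

\noindent
For nodes in arbitrary position, Astolfi \cite{As} and Ionescu and Astolfi
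\cite{IA} consider interpolating models with one state for each interpolation
condition. They characterize the existence of a passive model in this family
by a Lyapunov inequality with a positive definite unknown.
\medskip

{\em Here we prove the following (Theorems \ref{Tm:main} and
\ref{Tm:param}). Let all nodes be in $\C_l$, and let $P$ have $\nu_+$ positive
and $\nu_-$ negative eigenvalues. Then
\begin{equation}\label{eq:main}
\nu_+\ \leq\ \delta\ \leq\ mp-\left\lceil\frac{\nu_-}{m}\right\rceil ,
\end{equation}
and $\delta=mp$ if and only if $P>0$. For non-singular $P$, no better bounds
can be given in terms of the nodes and the inertia. For $p=1$, a single
formula with $m+1$ real parameters yields all solutions of degree at most
$m$, except for at most one odd function. If instead some nodes are in
$\overline{\C}_r$, and the above necessary conditions at these nodes hold
strictly, then $\delta\leq(m-1)p$ whatever the values in $\C_l$ are, and this
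too is sharp.}
\medskip

\noindent
Thus the bound $m$ of \cite{AL} drops to $m-1$, unless the Pick matrix is
positive definite. The upper bounds are special cases of Theorem
\ref{Tm:upper}, which also allows tangential conditions and derivatives.
\medskip

\noindent
The main idea is to look for {\em singular} positive semi-definite solutions
of the strict form of the Lyapunov inequality of \cite{As}, \cite{IA}. A
solution of rank $n$ gives an interpolant of degree at most $n$. A solution
with a $k$-dimensional kernel can be decreased along a Riccati differential
equation. Either its rank drops, or in the limit $P$ is exhibited as a
positive semi-definite matrix minus a Gramian with $k$ outputs. The second
alternative forces $\nu_-\leq km$.
\medskip

\noindent
Several of the tools are borrowed. Saving states through a rank drop in a
matrix inequality is familiar from $H_\infty$ control \cite{GA}. The passage
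from a Riccati inequality to a Riccati equation is classical \cite{Wi}. Lemma
\ref{La:start} is a variant of known results on strict inequalities with
imaginary eigenvalues \cite{Sc}. Adjoining a spectral factor, as we do in
Step 5, goes back to Darlington synthesis \cite{AV}; for state space work on
low degree Schur interpolants see \cite{GM}.
\medskip

\noindent
Section 2 consists of five steps. In Step 1 we solve the Lyapunov inequality,
and in Step 2 we lower the rank of the solution. In Step 3 the solution is
converted into an interpolating function. In Step 4 we prove the lower bounds
and sharpness. Step 5 contains the parametrization. Examples and remarks are
collected in Section 3.

\section{A Recipe}

\subsection{Step 1: A strict Lyapunov inequality}

We write the data in the usual state space form \cite{BGR}.

\begin{Dn}
A {\em data set} is a triple $A\in\R^{N\times N}$, $U,Y\in\R^{p\times N}$
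with $(U,A)$ observable. The {\em nodes} are the eigenvalues of $A$. A real
rational $p\times p$ function $F$ {\em interpolates} if both
\[
F(s)\qquad\text{and}\qquad (F(s)U-Y)(sI-A)^{-1}
\]
are analytic at the nodes. The least degree of a positive real interpolating
function is denoted by $\delta$ (and $\delta=\infty$ if there is none).
\end{Dn}

Nothing changes if the triple is replaced by $(T^{-1}AT,UT,YT)$. Problem
\eqref{eq:interp}, to which we refer as {\em full data}, corresponds to
$N=mp$ and
\begin{equation}\label{eq:full}
A=\diag(x_1I_p,\ldots,x_mI_p),\quad U=(I_p\ \cdots\ I_p),\quad
Y=(Y_1\ \cdots\ Y_m).
\end{equation}
This triple is made real by applying
$T=\frac12\left(\begin{smallmatrix}I&-iI\\ I&iI\end{smallmatrix}\right)$
to each conjugate pair. The Pick matrix then changes by a congruence.

For real symmetric $X$ put
\[
Q=U^\top Y+Y^\top U,\qquad R(X)=Q-A^\top X-XA,
\]
and let
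\[
\mathcal X=\{X\ :\ X\geq0,\ R(X)>0\}.
\]
Choose coordinates in which $A=\diag(A_l,A_0,A_r)$, the spectra of the blocks
lying in $\C_l$, $i\R$ and $\C_r$. Some blocks may be absent. Let $Q_l$,
$Q_r$ be the corresponding diagonal blocks of $Q$. The left and right Pick
matrices are defined by
\[
A_l^\top P_l+P_lA_l=Q_l,\qquad A_r^\top P_r+P_rA_r=Q_r .
\]
From now on $\nu_+$ and $\nu_-$ are the numbers of positive and negative
eigenvalues of $P_l$. When all nodes are in $\C_l$ we write $P=P_l$.

\begin{Dn}
A data set is {\em regular} if $P_r>0$, and $v^*Qv>0$ for every eigenvector
$v\in\C^N$ of $A$ whose eigenvalue is on $i\R$.
\end{Dn}

Data with all nodes in $\C_l$ are always regular. Full data are regular
exactly when the Pick matrix of the nodes in $\C_r$ is positive definite and
$Y_j+Y_j^*>0$ at the nodes on $i\R$.

\begin{La}\label{La:start}
For regular data, $\mathcal X$ contains a positive definite matrix.
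\end{La}

\begin{proof}
Otherwise the affine set of pairs $(R(X),X)$ misses the open cone of pairs of
positive definite matrices. By separation there are $Z,L\geq0$, not both
zero, with $\tr(ZR(X))+\tr(LX)\leq0$ for all symmetric $X$. This means
\[
AZ+ZA^\top=L,\qquad \tr(ZQ)\leq0,
\]
and in particular $Z\neq0$. The matrix $e^{-tA}Ze^{-tA^\top}\geq0$ has
derivative $-e^{-tA}Le^{-tA^\top}\leq0$. Hence it has a limit
$Z_\infty\geq0$ as $t\to\infty$, and
\[
Z=Z_\infty+\int_0^\infty e^{-tA}Le^{-tA^\top}dt,\qquad
AZ_\infty+Z_\infty A^\top=0 .
\]
Write $L=\sum g_jg_j^\top$ with $g_j\ne0$. Each $e^{-tA}g_j$ is square
integrable on $(0,\infty)$, so $g_j$ lies in the subspace on which $A_r$ acts.
Write $Z_\infty=VV^\top$ with $V$ injective. The equation for $Z_\infty$
gives $AV=V\Omega$ with $\Omega$ skew-symmetric. Diagonalizing $\Omega$
unitarily, we get $Z_\infty=\sum v_jv_j^*$, where the $v_j$ are eigenvectors
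of $A$ with eigenvalues on $i\R$. Since
$P_r=\int_0^\infty e^{-tA_r^\top}Q_re^{-tA_r}dt$,
\[
\tr(ZQ)=\sum v_j^*Qv_j+\sum g_j^\top P_rg_j .
\]
Every term is positive, and there is at least one term since $Z\neq0$. This
is a contradiction.
\end{proof}

\subsection{Step 2: Lowering the rank}

Let $m_1\geq m_2\geq\cdots\geq m_g$ be the degrees of the non-constant
invariant polynomials of $A_l$. Their sum is the size of $A_l$. Let
$\kappa_l$ be the least $k\geq0$ such that
\[
m_1+\cdots+m_k\geq\nu_- .
\]
Let $\kappa_r$ be the largest geometric multiplicity of an eigenvalue of $A$
in $\overline\C_r$, with $\kappa_r=0$ if there is no such eigenvalue. Put
\begin{equation}\label{eq:kappa}
\kappa=\max(\kappa_l,\kappa_r).
\end{equation}

\begin{La}\label{La:rank}
If $X_0\in\mathcal X$ and $k=\dim\ker X_0<\kappa$, then $\mathcal X$ contains
a matrix of rank smaller than that of $X_0$.
\end{La}

\begin{proof}
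Let the columns of $K\in\R^{N\times k}$ be a basis of $\ker X_0$ (for $k=0$,
terms containing $K$ are absent). It suffices to find a continuous path of
symmetric matrices with
\begin{equation}\label{eq:path}
X(0)=X_0,\qquad X(t)K=0,\qquad R(X(t))>0,
\end{equation}
which leaves the positive semi-definite cone. Indeed, at the first moment at
which the compression of $X(t)$ to $(\ker X_0)^\perp$ is singular, $X(t)$ is
the required matrix.
\smallskip

{\em Case $k<\kappa_r$.} There are $x\in\overline\C_r$ and a complex row
$\ell\neq0$ with $\ell A=x\ell$ and $\ell K=0$. The real matrix
$L=\ell^*\ell+\overline{\ell^*\ell}$ is non-zero and positive semi-definite,
$LK=0$, and $A^\top L+LA=2\re(x)L\geq0$. So $X(t)=X_0-tL$, $t\geq0$, is a path
as required.
\smallskip

{\em Case $k<\kappa_l$.} On the linear space of symmetric $X$ with $XK=0$, the
matrix $K^\top R(X)K=K^\top QK=:Q_K$ is constant. It is positive definite
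since $R(X_0)>0$. Define
\[
S(X)=R(X)-R(X)KQ_K^{-1}K^\top R(X).
\]
Then $S(X)K=0$. By the Schur complement criterion, $R(X)>0$ if and only if
$S(X)$ is positive semi-definite of rank $N-k$. In this linear space consider
the maximal forward solution of
\begin{equation}\label{eq:flow}
\dot X=-S(X),\qquad X(0)=X_0 .
\end{equation}
Along it write $R=R(X(t))$, $S=S(X(t))$ and $E=I-KQ_K^{-1}K^\top R$. We have
$\dot R=A^\top S+SA$, $K^\top\dot RK=0$ and $SE=S$. Therefore
\[
\dot S=E^\top\dot RE=(AE)^\top S+S(AE).
\]
Hence $S(X(t))=\Phi(t)^\top S(X_0)\Phi(t)$, where $\Phi$ is the invertible
solution of $\dot\Phi=\Phi AE$, $\Phi(0)=I$. Thus $S$ stays positive
semi-definite of rank $N-k$. So \eqref{eq:path} holds and $X(t)$ is
non-increasing.

Suppose that the path never leaves the positive semi-definite cone. Then
$0\leq X(t)\leq X_0$, so the solution exists for all $t\geq0$ and tends to a
limit $X_\infty\geq0$. Its derivative tends to $-S(X_\infty)$, which must
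therefore vanish. That is,
\[
R(X_\infty)=Z^\top Z,\qquad Z=Q_K^{-1/2}K^\top R(X_\infty)\in\R^{k\times N}.
\]
Let $X_l$ and $Z_l$ be the blocks of $X_\infty$ and $Z$ corresponding to
$A_l$. Then $A_l^\top(P_l-X_l)+(P_l-X_l)A_l=Z_l^\top Z_l$, whence
\[
P_l=X_l-W,\qquad W=\int_0^\infty e^{tA_l^\top}Z_l^\top Z_le^{tA_l}dt .
\]
As $X_l\geq0$, it follows that $\nu_-\leq\rank W$.

The range of $W$ is the $A_l^\top$-invariant subspace generated by the $k$
columns of $Z_l^\top$. The restriction of $A_l^\top$ to it has at most $k$
non-constant invariant polynomials. As for any restriction to an invariant
subspace, the $i$-th largest of them divides the $i$-th largest invariant
polynomial of $A_l^\top$, see \cite[Section 4.1]{GLR}. Consequently
\[
\nu_-\leq\rank W\leq m_1+\cdots+m_k .
\]
(For full data this only says that each column generates a subspace of
dimension at most $m_1$.) This contradicts $k<\kappa_l$.
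\end{proof}

\subsection{Step 3: From a matrix of rank $n$ to a function of degree at most $n$}

For $\Pi\in\R^{n\times N}$ put
\[
G_\Pi=\begin{pmatrix}-\Pi A\\ U\end{pmatrix},\qquad
H_\Pi=\begin{pmatrix}\Pi\\ Y\end{pmatrix},
\]
so that
\begin{equation}\label{eq:GH}
G_\Pi^\top H_\Pi+H_\Pi^\top G_\Pi=R(\Pi^\top\Pi).
\end{equation}
We shall complete these to real square matrices of size $n+p$,
\[
G=\begin{pmatrix}G_1\\ G_2\end{pmatrix},\qquad
H=\begin{pmatrix}H_1\\ H_2\end{pmatrix},
\]
where the blocks have $n$ and $p$ rows, and then set
\begin{equation}\label{eq:F}
M(s)=\begin{pmatrix}sH_1+G_1\\ G_2\end{pmatrix},\qquad
F(s)=H_2M(s)^{-1}\begin{pmatrix}0\\ I_p\end{pmatrix}.
\end{equation}
For every $w\in\C^{n+p}$ one has
\begin{equation}\label{eq:energy}
2\re\big((Hw)^*M(s)w\big)=w^*(G^\top H+H^\top G)w+2\re(s)\|H_1w\|^2 .
\end{equation}

\begin{La}\label{La:real}
Assume that $G^\top H+H^\top G\geq0$, that $GJ=G_\Pi$ and $HJ=H_\Pi$ for some
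matrix $J$, and that $M(s)$ is invertible in $\C_r$ and at the nodes. Then
$F$ in \eqref{eq:F} is a positive real interpolating function of degree at
most $n$.
\end{La}

\begin{proof}
For $w=M(s)^{-1}\binom0u$, the left hand side of \eqref{eq:energy} equals
$u^*(F(s)+F(s)^*)u$. So $F$ is positive real. Next,
$M(s)J=\binom{\Pi(sI-A)}{U}$. Multiplying from the left by $H_2M(s)^{-1}$ and
using $H_2J=Y$, we obtain
\[
(Y-F(s)U)(sI-A)^{-1}=H_2M(s)^{-1}\begin{pmatrix}\Pi\\0\end{pmatrix}.
\]
So $F$ interpolates. Finally, write
$HM(1)^{-1}=\left(\begin{smallmatrix}a&b\\ c&d\end{smallmatrix}\right)$ with
$a$ of size $n\times n$. Then
$M(s)M(1)^{-1}=I+(s-1)\left(\begin{smallmatrix}a&b\\0&0\end{smallmatrix}\right)$,
which gives
\[
F(s)=d-c(\lambda I_n+a)^{-1}b,\qquad\lambda=\frac1{s-1}.
\]
A M\"obius change of variable preserves the degree, so $\deg F\leq n$.
\end{proof}

The point which needs care is that $M$ may be singular at a node in $\C_l$.
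The strict inequality leaves enough room to avoid this.

\begin{Pn}\label{Pn:strict}
If $\mathcal X$ contains a matrix of rank $n$, there is an interpolating
function $F$ of degree at most $n$ which is analytic and satisfies $F+F^*>0$
at every (finite) point of $\overline\C_r$.
\end{Pn}

\begin{proof}
Write the matrix as $\Pi^\top\Pi$ with $\Pi\in\R^{n\times N}$. By
\eqref{eq:GH}, $G_\Pi$ is injective. Hence
\begin{equation}\label{eq:kerU}
N\leq n+p,\qquad\dim\ker U\leq n .
\end{equation}
The quadratic form $\binom gh\mapsto2g^\top h$ on $\R^{2(n+p)}$ has signature
$(n+p,n+p)$. By \eqref{eq:GH}, the columns of $\binom{G_\Pi}{H_\Pi}$ are a
basis of a positive definite subspace. Extend them to a basis of a positive
definite subspace of dimension $n+p$. This gives square matrices
\begin{equation}\label{eq:compl}
G=(G_\Pi\ \ \tilde G),\quad H=(H_\Pi\ \ \tilde H)\quad\text{with}\quad
G^\top H+H^\top G>0 .
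\end{equation}
The real triples $(\Pi,\tilde G,\tilde H)$ satisfying \eqref{eq:compl} thus
form a non-empty open set.

Fix a node $x$. We claim that $\det M(x)$, as a polynomial in the entries of
$(\Pi,\tilde G,\tilde H)$, is not identically zero. To see this we may give
the entries complex values. By observability, $xI-A$ is injective on the
complex kernel of $U$. By \eqref{eq:kerU} there is a complex $\Pi$ which is
injective on $(xI-A)\ker U$. The first $N$ columns of $M(x)$, namely
$\binom{\Pi(xI-A)}{U}$, are then independent. The remaining columns can be
chosen at will through $\tilde G$. This proves the claim.

The product of these polynomials over all nodes cannot vanish on a real open
set. So there is a real triple satisfying \eqref{eq:compl} for which $M$ is
invertible at every node. By \eqref{eq:energy} and \eqref{eq:compl}, $M$ is
invertible and $F+F^*>0$ throughout $\overline\C_r$. Now apply Lemma
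\ref{La:real}, with the new $\Pi$ and $J=\binom{I_N}{0}$.
\end{proof}

Lemma \ref{La:start}, repeated use of Lemma \ref{La:rank}, and Proposition
\ref{Pn:strict} together give the upper bound.

\begin{Tm}\label{Tm:upper}
Every regular data set, and in particular every data set with all nodes in
$\C_l$, has a positive real interpolating function $F$ with
\[
\deg F\leq N-\kappa,
\]
where $\kappa$ is as in \eqref{eq:kappa}. One can take $F$ analytic, with
$F+F^*>0$, at every finite point of $\overline\C_r$.
\end{Tm}

When all nodes are in $\C_l$ and $P\geq0$, we have $\kappa=0$. This case
belongs to the classical theory of lossless interpolation, by reflection. We
include a short proof of what we need.

\begin{Pn}\label{Pn:lossless}
If all nodes are in $\C_l$, $P\geq0$ and $\rank U=p$, then
$\delta\leq\rank P$.
\end{Pn}

\begin{proof}
Write $P=\Pi^\top\Pi$, where $\Pi$ has $n=\rank P$ rows. As $R(P)=0$, the
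form $2g^\top h$ vanishes on the range of $\binom{G_\Pi}{H_\Pi}$. Extend this
range to a subspace of dimension $n+p$ on which the form vanishes, and let
the columns of $\binom GH$ be a basis of it. Then $G^\top H+H^\top G=0$, and
a matrix $J$ as in Lemma \ref{La:real} exists.

Let $M(s)w=0$ with $s\notin i\R$. By \eqref{eq:energy}, $H_1w=0$, and hence
$Gw=0$. Then $0=(G^\top H+H^\top G)w=G_2^\top H_2w$. Since $G_2J=U$, the
matrix $G_2^\top$ is injective. Thus $Gw=Hw=0$ and $w=0$. So Lemma
\ref{La:real} applies.
\end{proof}

\subsection{Step 4: Lower bounds and sharpness}

For $v\in\R^N$ write $\xi_v(s)=(sI-A)^{-1}v$. By observability,
$U\xi_v\equiv0$ only for $v=0$. With an interpolating function $F$ associate
the subspace
\[
\mathcal K_F=\{v\in\R^N\ :\ F(s)U\xi_v(s)\equiv Y\xi_v(s)\}.
\]
For $v\in\mathcal K_F$, away from the poles,
\begin{equation}\label{eq:form}
\xi_v(s)^*Q\xi_v(s)=(U\xi_v(s))^*\big(F(s)+F(s)^*\big)U\xi_v(s).
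\end{equation}
Recall that a positive real function has at most a simple pole at infinity
\cite{AV}.

\begin{La}\label{La:codim}
If $F$ interpolates and has at most a simple pole at infinity, then
$\dim\mathcal K_F\geq N-\deg F$.
\end{La}

\begin{proof}
Write $F(s)=sF_\infty+D+C(sI-\hat A)^{-1}B$, with a real minimal realization
of order $\hat n$. Then $\deg F=\rank F_\infty+\hat n$. The spectra of $A$
and $\hat A$ are disjoint, so $\Gamma A-\hat A\Gamma=BU$ has a solution
$\Gamma\in\R^{\hat n\times N}$. Since $BU=(sI-\hat A)\Gamma-\Gamma(sI-A)$,
\[
\begin{split}
(F(s)U-Y)(sI-A)^{-1}={}&F_\infty U-C(sI-\hat A)^{-1}\Gamma\\
&+(F_\infty UA+DU+C\Gamma-Y)(sI-A)^{-1}.
\end{split}
\]
The last term must be analytic at the nodes. It is then entire and vanishes
at infinity, so it is zero. Therefore $\mathcal K_F$ contains
$\ker(F_\infty U)\cap\ker\Gamma$.
\end{proof}

Two distinct scalar interpolants at $m$ nodes have degrees adding up to at
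least $m$, see \cite{AA86}. Item (ii) below is a matrix analogue for positive
real functions, which persists under perturbation of the data.

\begin{Pn}\label{Pn:lower}
{\rm(i)} If all nodes are in $\C_l$, then $\delta\geq\nu_+$.

{\rm(ii)} Let $\Psi$ be a proper function interpolating $(A,U,Y)$, with
$\Psi(s_0)+\Psi(s_0)^*<0$ at some point $s_0\in\C_r$ which is not a pole. Then
$\delta\geq N-\deg\Psi$ for all data $(A,U,Y')$ with $Y'$ in a neighborhood
of $Y$.
\end{Pn}

\begin{proof}
If $F$ is a positive real interpolating function and $v\in\mathcal K_F$, then
by \eqref{eq:form}
\begin{equation}\label{eq:pos}
\xi_v(s)^*Q\xi_v(s)\geq0\quad\text{for all $s\in\C_r$ other than the nodes.}
\end{equation}

(i) By continuity, \eqref{eq:pos} holds on $i\R$. Plancherel's theorem gives
\[
v^\top Pv=-\int_0^\infty v^\top e^{tA^\top}Qe^{tA}v\,dt
=-\frac1{2\pi}\int_{\R}\xi_v(i\omega)^*Q\xi_v(i\omega)\,d\omega\leq0
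\]
for $v\in\mathcal K_F$. Hence $\nu_+\leq N-\dim\mathcal K_F\leq\deg F$.

(ii) Suppose not. By Lemma \ref{La:codim} there are $Y^{(i)}\to Y$ and
subspaces of dimension $\deg\Psi+1$ on which \eqref{eq:pos} holds, with $Q$
formed from $Y^{(i)}$. A subsequence of these subspaces converges to a
subspace $\mathcal K$ of the same dimension, on which \eqref{eq:pos} holds
for $Y$ itself. By Lemma \ref{La:codim} there is a non-zero
$v\in\mathcal K\cap\mathcal K_\Psi$. Comparing \eqref{eq:pos} with
\eqref{eq:form} for $\Psi$ shows that $U\xi_v$ vanishes near $s_0$, hence
identically. This contradicts $v\ne0$.
\end{proof}

The extremal data will be assembled from the following scalar pieces.

\begin{La}\label{La:inertia}
Let $A\in\R^{n\times n}$ have its spectrum in $\C_l$, let
$u\in\R^{1\times n}$ with $(u,A)$ observable, and let $0\leq\nu\leq n$. Put
$h_c(s)=c+\frac1{s-1}$. For some $c\in\R$, the Pick matrix of the data
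$(A,u,uh_c(A))$ is non-singular and has exactly $\nu$ negative eigenvalues.
\end{La}

\begin{proof}
The function $h_c$ interpolates these data. Their Pick matrix is
$P(c)=P(0)-2cW$, where $W>0$ solves $A^\top W+WA=-u^\top u$. So it suffices
to show that $W^{-1/2}P(0)W^{-1/2}$ has simple eigenvalues, that is,
$\dim\ker P(c)\leq1$ for every $c$.

If this fails for some $c$, Lemma \ref{La:codim} gives a non-zero
$v\in\ker P(c)\cap\mathcal K_{h_c}$. From
$Q=(sI+A^\top)P(c)-P(c)(sI-A)$ we get the first equality in
\[
0=\xi_v(-s)^\top Q\xi_v(s)=\big(h_c(s)+h_c(-s)\big)\,u\xi_v(-s)\,u\xi_v(s),
\]
and $v\in\mathcal K_{h_c}$ gives the second. None of the three factors
vanishes identically, a contradiction.
\end{proof}

\begin{Pn}\label{Pn:sharp}
Let $A$ have its spectrum in $\C_l$. Write it, up to similarity, as
$\diag(A_1,\ldots,A_g)$, where $A_i$ is the $m_i\times m_i$ companion matrix
of the $i$-th invariant polynomial. Let $p=g$ and $U=\diag(u_1,\ldots,u_g)$,
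with rows $u_i$ such that $(u_i,A_i)$ is observable. For each
$0\leq\nu\leq N$ there is a non-empty open set of matrices $Y$ for which $P$
is non-singular, $\nu_-=\nu$ and $\delta=N-\kappa$.
\end{Pn}

\begin{proof}
Let $k$ be least with $m_1+\cdots+m_k\geq\nu$, and write
$\nu=\nu_1+\cdots+\nu_k$ with $0\leq\nu_i\leq m_i$. For $i\leq k$, choose
$c_i$ by Lemma \ref{La:inertia} for $A_i,u_i,\nu_i$. Let $Y$ be the block
diagonal matrix of data interpolated by
\[
\Psi=\diag(h_{c_1},\ldots,h_{c_k},-1,\ldots,-1).
\]
The Pick matrix is block diagonal. Each entry $-1$ contributes a block of the
form $2W>0$. So $P$ is non-singular with $\nu_-=\nu$, and $\kappa=k$. The
same holds for all nearby $Y$. Now $\deg\Psi=k$, and $\Psi(1-\epsilon)<0$ for
small $\epsilon>0$. Apply Proposition \ref{Pn:lower}(ii) and Theorem
\ref{Tm:upper}.
\end{proof}

We can now state the main result for problem \eqref{eq:interp}. Open sets of
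values are understood within the real vector space of values closed under
conjugation.

\begin{Tm}\label{Tm:main}
Fix $p\geq1$ and distinct nodes $x_1,\ldots,x_m$, and consider data
\eqref{eq:interp} closed under conjugation.
\begin{itemize}
\item[(i)] If all nodes are in $\C_l$, then for arbitrary values
\[
\nu_+\leq\delta\leq mp-\lceil\nu_-/m\rceil .
\]
If $\nu_-=0$ then $\delta=\nu_+$. Moreover, $\delta=mp$ if and only if $P>0$.
\item[(ii)] Let all nodes be in $\C_l$, and prescribe $\nu_\pm\geq0$ with
$\nu_++\nu_-=mp$. Among the values whose Pick matrix has this inertia, the
lower bound in {\rm(i)} is attained, and the upper bound is attained on a
non-empty open set.
\item[(iii)] Let at least one node be in $\overline\C_r$. Assume that the
Pick matrix of the nodes in $\C_r$ (if any) is positive definite and that
$Y_j+Y_j^*>0$ at the nodes on $i\R$ (if any). Then $\delta\leq(m-1)p$.
Equality holds on a non-empty open set of such values.
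\end{itemize}
\end{Tm}

\begin{proof}
(i) The matrix $A$ in \eqref{eq:full} has $p$ non-constant invariant
polynomials, all of degree $m$. So $\kappa=\lceil\nu_-/m\rceil$, and the
bounds are Theorem \ref{Tm:upper} and Proposition \ref{Pn:lower}(i). If
$\nu_-=0$, Proposition \ref{Pn:lossless} gives $\delta=\nu_+$. If $\nu_->0$,
then $\delta<mp$. The last assertion follows from these two cases.

(ii) Grouping the coordinates in \eqref{eq:full} by the rows of $U$ brings
$(U,A)$, up to similarity, to the form in Proposition \ref{Pn:sharp}. This
settles the upper bound.

For the lower bound, write $\nu_+=n_1+\cdots+n_p$ with $0\leq n_q\leq m$. Let
$\ell_q(s)=\sum_\omega(s-i\omega)^{-1}$, where $\omega$ runs over a set of
$n_q$ real numbers symmetric about the origin. This is a positive real
function of degree $n_q$. The Pick matrix of its values at the nodes is
$C^*C$, where $C=\big((x_j-i\omega)^{-1}\big)_{\omega,j}$ is a Cauchy matrix
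of rank $n_q$. Take the values of
$F=\diag(\ell_1,\ldots,\ell_p)+\epsilon I$. Their Pick matrix is a positive
semi-definite matrix of rank $\nu_+$ plus $\epsilon$ times a negative definite
one. For small $\epsilon>0$ it has the prescribed inertia, and
$\deg F=\nu_+$.

(iii) The data are regular and $\kappa_r=p$, so Theorem \ref{Tm:upper} gives
the bound. For equality take the values of $\Psi=(c+\frac1{s-a})I_p$, where
$a>0$ is not a node. For large $c$ these values, and all nearby ones, are
regular. Since $\deg\Psi=p$ and $\Psi(a-\epsilon)<0$ for small $\epsilon>0$,
Proposition \ref{Pn:lower}(ii) applies.
\end{proof}

\subsection{Step 5: The scalar interpolating functions of degree at most $m$}

In this step we are in the setting of \cite{AL}: $p=1$, the nodes
$x_1,\ldots,x_m\in\C_l$ are distinct, and the values are $y_1,\ldots,y_m$. We
use the complex coordinates \eqref{eq:full} and put $\eta(s)=\prod(s-x_j)$.
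Call a vector $z$ {\em self-conjugate} if $z_k=z_j^*$ whenever $x_k=x_j^*$.
Such vectors form a real space of dimension $m$. For a self-conjugate row $z$
let
\begin{equation}\label{eq:Xz}
X(z)=\left(\frac{y_j^*+y_k-z_j^*z_k}{x_j^*+x_k}\right)_{j,k=1}^m,
\end{equation}
so that $A^*X(z)+X(z)A=U^*Y+Y^*U-z^*z$. For a self-conjugate column $b$ with
{\em no zero entries}, and real $n_0,d_0,w_0$, define the real functions
\begin{equation}\label{eq:ndw}
\begin{gathered}
\nn(s)=n_0+\sum_{j=1}^m\frac{y_jb_j}{s-x_j},\qquad
\dd(s)=d_0+\sum_{j=1}^m\frac{b_j}{s-x_j},\\
\ww(s)=w_0+\sum_{j=1}^m\frac{z_jb_j}{s-x_j}.
\end{gathered}
\end{equation}
As in \cite{AL}, the quotient $\nn/\dd$ interpolates and has degree at most
$m$. Put
\[
e=n_0U^*+d_0Y^*-w_0z^*,\qquad\xi=(sI-A)^{-1}b .
\]
Expanding, and using $s\xi=A\xi+b$, gives
\begin{equation}\label{eq:id}
\begin{split}
2\re(\dd^*\nn)-|\ww|^2&-2\re(s)\,\xi^*X(z)\xi\\
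&=2n_0d_0-w_0^2+2\re\big(\xi^*(e-X(z)b)\big).
\end{split}
\end{equation}

\begin{La}\label{La:conv}
Let the functions \eqref{eq:ndw} satisfy $2\re(\dd^*\nn)=|\ww|^2$ on $i\R$.

{\rm(i)} Then $2n_0d_0=w_0^2$ and $X(z)b=e$.

{\rm(ii)} If also $n_0+d_0=1$ and $\nn+\dd$ has no zeros in $\overline\C_r$,
then $X(z)\geq0$. In this case $X(z)>0$, unless $\nn,\dd,\ww$ have a common
zero in $\C_l$.
\end{La}

\begin{proof}
Write $X=X(z)$.

(i) The right hand side of \eqref{eq:id} vanishes on $i\R$. Letting
$s\to i\infty$ gives $2n_0d_0=w_0^2$. The function $(e-Xb)^*\xi(s)$ is then
analytic in $\overline\C_r$, vanishes at infinity and has zero real part on
$i\R$. So it is identically zero. Since all $b_j\neq0$, we get $Xb=e$.

(ii) The matrix $\hat A=A-b(U+Y)$ has characteristic polynomial
$\eta\,(\nn+\dd)$, so its spectrum is in $\C_l$. Put $C_1=n_0U-d_0Y$ and
$C_2=z-w_0(U+Y)$. By (i) and $n_0+d_0=1$,
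\[
\begin{split}
\hat A^*X+X\hat A&=U^*Y+Y^*U-z^*z-e(U+Y)-(U+Y)^*e^*\\
&=-2C_1^*C_1-C_2^*C_2 .
\end{split}
\]
Thus $X$ is an observability Gramian, and $X\geq0$. If it is singular, there
are $v\neq0$ and $\lambda\in\C_l$ with $\hat Av=\lambda v$ and
$C_1v=C_2v=0$. With $\mu=-(U+Y)v$ these relations read
\[
(\lambda I-A)v=\mu b,\qquad Uv+d_0\mu=Yv+n_0\mu=zv+w_0\mu=0 .
\]
Observability of $(U,A)$ excludes $\mu=0$. As $b$ has no zero entries,
$\lambda$ is not a node. Hence $v=\mu\,\xi(\lambda)$, and
$\dd(\lambda)=\nn(\lambda)=\ww(\lambda)=0$.
\end{proof}

\begin{Tm}\label{Tm:param}
Let $p=1$ and let the nodes be distinct and in $\C_l$. Below, $z$ and $b$ are
self-conjugate, and only those choices for which $b$ has no zero entries are
admitted.
\begin{itemize}
\item[(i)] Let $X(z)>0$ and $\theta\in[0,\pi)$, and put
\[
b=X(z)^{-1}\big(U^*\sin^2\theta+Y^*\cos^2\theta
-\sqrt2\,z^*\sin\theta\cos\theta\big).
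\]
Then
\begin{equation}\label{eq:degm}
f(s)=\frac{\sin^2\theta+\sum_j\frac{y_jb_j}{s-x_j}}
{\cos^2\theta+\sum_j\frac{b_j}{s-x_j}}
\end{equation}
is a positive real interpolating function of degree at most $m$. Every such
function is obtained in this way, unless it is odd and of degree less than
$m$. There is at most one function of the latter kind, and there is none
unless $P$ is positive semi-definite and singular.
\item[(ii)] The positive real interpolating functions of degree at most $m-1$
are exactly the functions
\begin{equation}\label{eq:degm1}
f(s)=\frac{\sum_j\frac{y_jb_j}{s-x_j}}{\sum_j\frac{b_j}{s-x_j}},
\qquad\text{where}\quad X(z)\geq0,\quad X(z)b=0 .
\end{equation}
\end{itemize}
\end{Tm}

\begin{proof}
Take $(n_0,d_0,w_0)=(\sin^2\theta,\cos^2\theta,\sqrt2\sin\theta\cos\theta)$
in (i), and $(0,0,0)$ in (ii). The right hand side of \eqref{eq:id} then
vanishes. So $\re f\geq0$ in $\C_r$ outside a finite set. This excludes poles
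in $\C_r$, and $f$ is positive real.

Conversely, let $f=q_1/q_2$ be a positive real interpolating function of
degree $n\leq m$, with $q_1,q_2$ real and coprime. Then $q_2$ does not vanish
at the nodes. Since $f$ omits the value $-1$ on
$\overline\C_r\cup\{\infty\}$, the polynomial $q_1+q_2$ has degree $n$ and no
zeros in $\overline\C_r$. We normalize it to be monic. The even polynomial on
the left of the next formula is non-negative on $i\R$, so
\[
q_1(s)q_2(-s)+q_1(-s)q_2(s)=q_3(s)q_3(-s)
\]
with $q_3$ real and of degree at most $n$. If $f$ is odd, $q_3=0$. Otherwise
we take $q_3$ without zeros in $\C_l$. Fix $a>0$ such that $-a$ is not a
node. For $0\leq k\leq m-n$, the triple
\begin{equation}\label{eq:triple}
\nn=\frac{(s+a)^kq_1}{\eta},\qquad
\dd=\frac{(s+a)^kq_2}{\eta},\qquad
\ww=\frac{(s-a)^kq_3}{\eta}
\end{equation}
has the form \eqref{eq:ndw}, with all $b_j\ne0$, and satisfies
$2\re(\dd^*\nn)=|\ww|^2$ on $i\R$.

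For (i) take $k=m-n$. Both parts of Lemma \ref{La:conv} apply. The relations
$n_0+d_0=1$ and $2n_0d_0=w_0^2$ provide $\theta$, and we have $X(z)b=e$ and
$X(z)\geq0$. If $f$ is not odd, $\ww$ has no zeros in $\C_l$. If $n=m$, then
$\nn$ and $\dd$ have no common zeros. In both cases $X(z)>0$, as required.

In the remaining case $f$ is odd and $n<m$. Then $z=0$, so $P=X(0)\geq0$, and
$\rank P\leq n<m$ by Proposition \ref{Pn:lower}(i). Two such functions agree
at the $2m$ points $\pm x_j$, while their difference has degree at most
$2m-2$. So they coincide.

For (ii) let $n\leq m-1$ and take $k=m-1-n$. Then $n_0=d_0=w_0=0$, and Lemma
\ref{La:conv}(i) gives $X(z)b=0$. Multiplying all three functions in
\eqref{eq:triple} by $s+a$ leaves $z$ unchanged and produces a triple to which
Lemma \ref{La:conv}(ii) applies. Hence $X(z)\geq0$.
\end{proof}

The condition on $X(z)$ is easy to meet. The proof shows that $z=0$ accounts
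for the odd functions, and that for all others $z$ may be taken without zero
entries. For such $z$ and $r>0$,
\[
X(\sqrt r\,z)=P+rW(z),\qquad
W(z)=\left(\frac{-z_j^*z_k}{x_j^*+x_k}\right)_{j,k=1}^m>0 .
\]
Let $\underline r(z)$ be the largest eigenvalue of $-W(z)^{-1}P$. Then
\eqref{eq:degm} corresponds to $r>\underline r(z)$, and \eqref{eq:degm1} to
$r=\underline r(z)$.

\section{Examples and Concluding remarks}

\noindent{\bf A.}\quad
Consider $f(-1)=y_1$, $f(-3)=y_2$ with real $y_1,y_2$, as in
\cite[Section 3, Example B]{AL}. Here
\[
P=-\begin{pmatrix}y_1&\frac{y_1+y_2}4\\[2pt] \frac{y_1+y_2}4&\frac{y_2}3
\end{pmatrix},\qquad
\det P=\frac{(3y_1-y_2)(3y_2-y_1)}{48}.
\]

\noindent{\bf(i)}\quad
By Theorem \ref{Tm:main}, degree two is needed exactly in the open sector
\[
y_1<0,\qquad \tfrac13<\tfrac{y_2}{y_1}<3 .
\]
This corrects the statement, in the arXiv text of \cite{AL}, that degree two
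is needed only for $y_1=y_2<0$. For instance, when $(y_1,y_2)=(-1,-2)$, the
inequalities given there for a denominator $as+b$ force $a=b=0$.
\medskip

\noindent{\bf(ii)}\quad
Take $(y_1,y_2)=(-1,1)$ and $z=(1,\pm1)$. Then
$\det(P+rW(z))=(r^2-16)/48$, so $\underline r(z)=4$, and
\[
X(2z)=\begin{pmatrix}3&\pm1\\ \pm1&\frac13\end{pmatrix},\qquad
b=\begin{pmatrix}1\\ \mp3\end{pmatrix}.
\]
Formula \eqref{eq:degm1} gives $f(s)=2+\frac3s$ and $f(s)=\frac s{2s+3}$,
respectively.
\bigskip

\noindent{\bf B.}\quad
In \eqref{eq:main}, zero eigenvalues of $P$ cannot be counted together with
the negative ones. Take $m=p=2$ and
\[
F(-1)=0,\qquad F(-3)=Y_2=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\]
Then $v^\top Pv=-v_3(\frac12v_2+\frac13v_4)$ for $v\in\R^4$. So
$\nu_+=\nu_-=1$, and \eqref{eq:main} gives $\delta\leq3$. Counting the two
zero eigenvalues as negative would give $\delta\leq2$. We show that
$\delta=3$.

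Suppose that $F$ is a positive real solution with $\deg F\leq2$. By Lemma
\ref{La:codim}, $\mathcal K_F$ contains some $v\neq0$ with $v_3=0$. Then
$FU\xi_v=Y\xi_v\equiv0$, so $F(s_0)w=0$ for some $s_0>0$ and some real
$w\neq0$. The scalar positive real function $w^\top Fw$ vanishes at $s_0$,
hence identically. Since $F+F^*\geq0$, it follows that $F(s)w=-F(s)^*w$ in
$\C_r$. This vector is both analytic and anti-analytic, so it is constant,
and therefore zero. Thus $Y_2w=Y_2^\top w=0$, which is impossible.
\bigskip

\noindent{\bf Concluding remarks}
\medskip

\noindent
1.\quad The Pick matrix plays different roles on the two sides of the axis.
In $\C_r$ it decides whether a solution exists. In $\C_l$ a solution always
exists, and for full data a positive definite Pick matrix singles out the
values which require the highest degree.
\medskip

\noindent
2.\quad Steps 1--3 are constructive. One solves a linear matrix inequality,
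follows a line or the flow \eqref{eq:flow} until the rank drops, and repeats
this at most $\kappa$ times. A generic small perturbation in Step 3 keeps the
poles off the nodes.
\medskip

\noindent
3.\quad For non-singular $P$, the two bounds in \eqref{eq:main} coincide
exactly when $\nu_-\leq1$ or $m=1$. In all other non-singular cases, Theorem
\ref{Tm:main}(ii) shows that the inertia does not determine $\delta$.
\medskip

\noindent
4.\quad We have not treated data for which the necessary conditions in
$\overline\C_r$ hold, but not strictly. The parametrization in Step 5 is for
scalar functions only. Its $m+1$ parameters match the $2m+1$ coefficients of
a function of degree $m$, less $m$ conditions. It is not one-to-one, since a
function has several spectral factors.

\end{document}
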